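# Counting Data Subsets: On the Exact Gain of Memoization for Generalized Context Trees on Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized context trees can be learned by dynamic programming in which contexts that select the same data subset share one computation. For $n$ uniformly random words and node labels of at most $k$ symbols, Eggeling, Koivisto, and Grosse (2015) bounded the expected number of such subsets from above. Their bound is informative only at deep levels of the tree. In this work, we give matching upper and lower bounds for a fixed alphabet of $\sigma$ symbols and independent words with i.i.d. letters. We (i) determine the expected count at every level $\ell$ up to a factor polynomial in $\ell$, also for trees with jump nodes, and (ii) determine the total count asymptotically for trees without jump nodes and $2\le k<\sigma$. Once the depth $d$ exceeds an explicit multiple of $\ln n$, this total is concentrated and of order $(n/\ln\ln n)^s+dn^k$. For uniform letters, $s$ solves $\sum_{j=1}^k\binom{\sigma}{j}(j/\sigma)^s=1$.

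## 1. Introduction

Context trees describe a conditional distribution by grouping the histories that call for the same prediction (Rissanen, 1983). Parsimonious context trees (PCTs) admit more groupings, because their nodes carry sets of symbols (Bourguignon & Robelin, 2004). Exact learning then has to consider exponentially many contexts.

Eggeling et al. (2015) reduced this cost in two ways. They introduced $k$-generalized context trees ($k$-GCTs), which branch only below labels of at most $k$ symbols. They also used memoization, so that contexts of equal length that select the same data are solved once. Their theorem bounds the expected work at a deep level by $O(n^{r_k})$ for an explicit integer $r_k$. Later work has developed score-based pruning (Eggeling & Koivisto, 2016; Eggeling et al., 2019) and approximate learning (Ghani et al., 2024), but we know of no sharper average-case bound.

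Related counting problems are better understood. For closed patterns in Bernoulli matrices, Emilion & Lévy (2009) gave exact moment formulas, and Lhote et al. (2005) showed that patterns of large enough support are almost all closed. Bodini (2026) obtained precise asymptotics and concentration when the two dimensions are polynomially related. These results do not cover contexts, since the labels available at one position overlap and give dependent attributes. Overlapping branches do occur in graph tries, whose size has an exponent given by an equation like ours (Jacquet & Magner, 2015). There, however, nodes holding the same data are not merged. We borrow the notion of closedness from the first line of work and the renewal method from the analysis of tries (Janson, 2012).

In this work, we determine the work left after memoization, for independent words with i.i.d. letters over a fixed alphabet. Our first theorem gives two-sided bounds at every level. It covers non-uniform letters, jump nodes, and unrestricted PCTs, none of which the earlier theorem treats. Our second theorem gives the total work for sufficiently deep $k$-GCTs with $2\le k<\sigma$, including the leading constant. The exponent of the total can lie on either side of $r_k$. In particular, the overall estimate $O(n^{r_k})$ that was inferred from the earlier theorem fails for some alphabets.

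Section 2 recalls the setting and the earlier bound. Section 3 turns the problem into one of counting closed contexts. Section 4 states the results, Section 5 evaluates them for concrete alphabets, and Section 6 concludes. The longer proofs are in the Supplement at the end.

## 2. Generalized Context Trees and Memoization

Let $\Sigma$ be an alphabet of $\sigma$ symbols, and let $1\le k<\sigma$. A *context* of length $\ell$ is a sequence $C=C_\ell\cdots C_1$ of labels from a family $\mathcal L$. We consider two families:

- For *$k$-contexts*, $\mathcal L$ consists of the non-empty subsets of $\Sigma$ with at most $k$ symbols.
- For *$k^+$-contexts*, $\mathcal L$ also contains $\Sigma$, the label of a jump node. The choice $k=\sigma-1$ then gives all contexts of a PCT.

A word $x_d\cdots x_1$ *matches* $C$ if $x_j\in C_j$ for $j=1,\dots,\ell$. Given $n$ data words, the *data subset* of $C$ is the set of indices of the matching words. Its size is denoted by $n_C$.

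The memoized algorithm solves one subproblem for each pair of a level and a data subset occurring at that level. Its work is therefore measured by
$$N_\ell=\text{the number of distinct non-empty data subsets of contexts of length }\ell$$
and by $T=\sum_{\ell=0}^dN_\ell$. The empty subset adds at most one subproblem per level.

Throughout, the data words are independent, and their letters are i.i.d. with a distribution $\pi$ that is positive on $\Sigma$. We regard the words as infinite, so that every level is defined. Constants may depend on $\sigma$, $k$, $\pi$, and a fixed $\varepsilon$ where one occurs. Limits are taken as $n\to\infty$. We write
$$p(C)=\prod_{j=1}^{\ell}\pi(C_j),\qquad \mu=\max_{|A|\le k}\pi(A),\qquad \ell_0=\frac{\ln n}{\ln(1/\mu)},\qquad \binom nr_*=\sum_{j=1}^r\binom nj .$$

For uniform $\pi$ and $k$-contexts, Theorem 1 of Eggeling et al. (2015) gives
$$\mathbb E N_\ell\le\binom{n}{r_k-1}_*+\binom n{r_k}\Big(1+\Big(\frac k\sigma\Big)^{\ell}\Big)^n,\qquad r_k=\lceil\rho\rceil,\quad \rho=\frac{\ln\binom\sigma k}{\ln(\sigma/k)}. \tag{1}$$
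The right side is of order $n^{r_k}$ for $\ell\ge\ell_0$. It is superpolynomial for $\ell\le(1-\varepsilon)\ell_0$.

## 3. Closed Contexts

To count each data subset once, we pick a canonical context for it. A non-empty collection of letters *generates* $A\in\mathcal L$ if $A$ is the smallest label containing them. In both families, a smallest such label exists whenever any does. A context $C$ is *closed* if $n_C\ge1$ and, at each position $j$, the letters of the matching words generate $C_j$.

Let $\gamma_r(A)$ be the probability that $r$ independent draws from $\pi(\cdot\mid A)$ generate $A$, and put $\gamma_r(C)=\prod_j\gamma_r(C_j)$. Both are non-decreasing in $r$.

**Lemma 1** *The number of closed contexts of length $\ell$ equals $N_\ell$. For $r\ge1$,*
$$\Pr(C\text{ is closed and }n_C=r)=\gamma_r(C)\Pr(n_C=r). \tag{2}$$

*Proof.* Let $S\neq\emptyset$ be the data subset of $C$, and let $D_j\subseteq C_j$ be the label generated by the words of $S$ at position $j$. Every word of $S$ matches $D$, and every word matching $D$ matches $C$. So $D$ is closed and has data subset $S$. A closed context of length $\ell$ is determined by its data subset, which proves the first claim. Given the data subset of $C$, the letters of the matching words are independent, with distribution $\pi(\cdot\mid C_j)$ at position $j$. This gives (2). ∎

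Draws from $A$ fail to generate $A$ only if they miss a letter of $A$. A union bound therefore gives, for $C$ of length $\ell$,
$$\gamma_r(C)\ge1-\sigma\ell\theta^r,\qquad\text{where}\quad \theta=\max_{a\in A\in\mathcal L}\Big(1-\frac{\pi(a)}{\pi(A)}\Big)<1. \tag{3}$$

Our results are expressed through the functions
$$\varphi(u)=\sum_{A\in\mathcal L}\pi(A)^u,\qquad \varphi_r(u)=\sum_{A\in\mathcal L}\gamma_r(A)\,\pi(A)^u .$$
Summing over the contexts of length $\ell$, we have
$$\sum_Cp(C)^u=\varphi(u)^\ell,\qquad \sum_C\gamma_r(C)\,p(C)^u=\varphi_r(u)^\ell. \tag{4}$$
Finally, let $q_r$ be the probability that $r$ independent letters take at most $k$ distinct values. Then $\varphi_r(r)=q_r$ for $k$-contexts, and $\varphi_r(r)=1$ for $k^+$-contexts.

## 4. Theoretical Analysis

### 4.1. Work per Level

A context attracts at least $r$ words with probability roughly $\min\{1,np(C)/r\}^r$. For any $u\in[0,r]$ this is at most $(np(C)/r)^u$, which can be summed by (4). The first theorem shows that little is lost when $u$ and $r$ are optimized. Define
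$$G_r=\min_{0\le u\le r}\Big(\frac nr\Big)^u\varphi_r(u)^\ell,\qquad G=\max_{r=1,\dots,n}G_r,\qquad B=\sum_{r=1}^n\binom nr q_r^\ell .$$

**Theorem 1** *There is a constant $c$ such that the following hold for all $n,\ell\ge1$.*

*(a) Both for $k$-contexts and for $k^+$-contexts,*
$$(\ell+1)^{-c}\,G\le\mathbb EN_\ell\le(\ell+1)^{c}\,G .$$

*(b) For $k$-contexts, $(1-\mu^\ell)^{n-1}B\le\mathbb EN_\ell\le B$. In particular, $B/e\le \mathbb EN_\ell\le B$ when $\ell\ge\ell_0$.*

For $k$-contexts, the expectation is thus known within a factor $e$ from level $\ell_0$ on, and within a polylogarithmic factor in $n$ at all earlier levels. The upper bound in (b) simply counts the sets of words that fit into some context. The main content of the theorem is part (a). For uniform letters, it compares with (1) as follows.

**Corollary 1** *Consider $k$-contexts and uniform $\pi$, and fix $\varepsilon>0$.*

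*(a) For all $n,\ell\ge1$, the bound $B$ is at most the right side of (1).*

*(b) Uniformly for $1\le\ell\le\ell_0$, we have $\mathbb EN_\ell=n^{o(1)}\inf_{u\ge0}n^u\varphi(u)^\ell$.*

*(c) For $\ell\ge\ell_0$, we have $\mathbb EN_\ell\le(e-1)n^\rho$. At $\ell=\lceil\ell_0\rceil$, we have $\mathbb EN_\ell=n^{\rho+o(1)}$.*

*(d) Uniformly for $\ell\ge(1+\varepsilon)\ell_0$, we have $\mathbb EN_\ell=\Theta(\max_{r\ge1}n^rq_r^\ell)$. There is a constant $a$ such that $\mathbb EN_\ell\sim\binom nk$ for $\ell\ge a\ell_0$.*

So the rounding of $\rho$ in (1) is unnecessary. Moreover, the exponent falls from $\rho$ to $k$ over the range in which (1) stays at $r_k$.

### 4.2. The Cost of Jump Nodes

Eggeling et al. (2015) observed in experiments that jump nodes make learning much slower. A jump discards no data, so contexts of any length can still select many words. Theorem 1 quantifies the effect.

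**Corollary 2** *Consider $k^+$-contexts and any positive $\pi$. If $\ell/\ln n\to\infty$ and $\ln\ell=n^{o(1)}$, then*
$$\mathbb EN_\ell=n^{(1+o(1))\log_{1/\mu}(\ell/\ln n)} .$$

At depth $O(\ln n)$ there are only polynomially many contexts. With jump nodes, memoization does not extend this polynomial range. When $\ell$ is a power of $n$, the leading term has the same form as that of Bodini (2026) for Bernoulli matrices.

### 4.3. Total Work

We now consider $k$-contexts with $2\le k<\sigma$. Define $s$, $H$, and $R$ by
$$\sum_{A\in\mathcal L}\pi(A)^s=1,\qquad H=\sum_{A\in\mathcal L}\pi(A)^s\ln\frac1{\pi(A)},\qquad R=\frac{\ln\ln n}{\ln(1/\theta)} .$$
The root $s$ exists and is unique, because $\varphi$ decreases strictly from $|\mathcal L|$ to $0$. It exceeds $k$, because $\varphi(k)>\varphi_k(k)=1$.

The intuition is as follows. About $y^s$ contexts have probability at least $1/y$, which suggests a total of $n^s$. However, a context of logarithmic length with only a few words is rarely closed, as some label will contain an unused letter. By (3), about $R$ words suffice for closedness. The right choice is therefore $y=n/R$.

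As usual in renewal theory, the constant depends on a lattice condition. We call the case *arithmetic* if all numbers $\ln(1/\pi(A))$, $A\in\mathcal L$, are integer multiples of some $h>0$, and we then take the largest such $h$. Put
$$\Lambda=\begin{cases}\dfrac1{sH}\Big(\dfrac nR\Big)^s&\text{in the non-arithmetic case,}\\[3mm] \dfrac hH\displaystyle\sum_{j\ge0}e^{sjh}\Pr\big(\mathrm{Bin}(n,e^{-jh})\ge R\big)&\text{in the arithmetic case.}\end{cases}$$

**Theorem 2** *Consider $k$-contexts with $2\le k<\sigma$ and any positive $\pi$. Then $\Lambda=\Theta\big((n/\ln\ln n)^s\big)$, and the following hold.*

*(a) If $d\ge(1+\varepsilon)(\ln n)/H$ for a fixed $\varepsilon>0$, then*
$$\mathbb E\left|\frac{T}{\Lambda+d\binom nk}-1\right|\to0 .$$

*(b) The widest level satisfies*
$$\sup_{\ell}\,\mathbb EN_\ell=\Theta\left(\frac{n^s}{\sqrt{\ln n}\,(\ln\ln n)^s}\right).$$

Part (a) gives both the expectation of $T$ and its value with high probability. Since $H>\ln(1/\mu)$, it applies whenever $d\ge\ell_0$. For uniform letters, $\theta=1-1/k$, and the case is arithmetic exactly when $k=2$ and $\sigma$ is a power of two.

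## 5. Case Studies

We now evaluate the formulas for uniform letters.

*Table 1.* Exponents of $n$, rounded. The plain count is the number of all $k$-contexts at level $\lceil\ell_0\rceil$.

| $\sigma$ | $k$ | Plain count | Earlier bound for $\ell\ge\ell_0$ ($r_k$) | Level $\lceil\ell_0\rceil$ ($\rho$) | Widest level ($s$) |
|---|---|---|---|---|---|
| 4 | 2 | 3.32 | 3 | 2.58 | 2.72 |
| 20 | 2 | 2.32 | 3 | 2.28 | 2.29 |
| 4 | 3 | 9.17 | 5 | 4.82 | 5.37 |
| 10 | 3 | 4.29 | 4 | 3.98 | 4.04 |

### 5.1. DNA and Protein Alphabets

For 2-GCTs over four letters, the equation $4\cdot4^{-s}+6\cdot2^{-s}=1$ gives $s=\log_2(3+\sqrt{13})$. Here $q_r=6\cdot2^{-r}-8\cdot4^{-r}$, so Corollary 1(d) gives $\mathbb EN_\ell=\Theta(n^2)$ for all $\ell\ge1.5\log_2n$. The bound (1) is at least cubic at every level. For 2-GCTs over twenty letters, the exponent drops from $3$ to about $2.29$, even at the widest level.

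### 5.2. A Correction to the Earlier Overall Estimate

In the discussion after their theorem, Eggeling et al. (2015) approximate the plain count by $n^{r_k}$. They conclude that $O(n^{r_k})$ nodes are expanded in expectation.

Their theorem is correct, but this conclusion can fail, even for $k\le\sigma/2$. Take $\sigma=10$ and $k=3$. Then $r_k=4$, since $120\cdot0.3^4<1<120\cdot0.3^3$. However,
$$\varphi(4)=\frac{10+45\cdot2^4+120\cdot3^4}{10^4}=1.045>1,$$
so $s>4$. By Theorem 2(b), a single level already exceeds $n^{r_k}$ by a polynomial factor.

## 6. Concluding Remarks

For independent words with i.i.d. letters, we have determined the expected work of memoized learning at each level, up to a factor polynomial in the level. For sufficiently deep $k$-GCTs with $2\le k<\sigma$, we have determined the total work up to a factor $1+o(1)$. The exponent $s$ depends on labels of all sizes, whereas $\rho$ and $r_k$ depend only on the largest ones.

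Theorem 2 is asymptotic, and $R$ grows very slowly, so its leading constant should not be read as a prediction for small samples. Our analysis also does not cover words obtained as overlapping windows of one sequence, or Markov dependence between letters. We leave both extensions open.

## Supplement

We write $M=|\mathcal L|$, $w(A)=\ln(1/\pi(A))$, $w_{\max}=\max_Aw(A)$, and $W(C)=\sum_jw(C_j)=\ln(1/p(C))$.

### A. Proof of Theorem 1

In this section, sums over $C$ range over the contexts of length $\ell$. By Lemma 1,
$$\mathbb EN_\ell=\sum_{r=1}^n\binom nr\sum_C\gamma_r(C)\,p(C)^r(1-p(C))^{n-r}. \tag{5}$$
For $k$-contexts we have $p(C)\le\mu^\ell$ and $\sum_C\gamma_r(C)p(C)^r=q_r^\ell$. Together with $(1-1/n)^{n-1}\ge1/e$, this proves part (b).

For part (a), define
$$Z_r=\sum_C\gamma_r(C)\min\{1,np(C)/r\}^r,\qquad r=1,\dots,n.$$

**Step 1: Binomial tails.** With $z=\min\{1,np/r\}$,
$$(z/4)^r\le\Pr(\mathrm{Bin}(n,p)\ge r)\le(ez)^r. \tag{6}$$
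The upper bound follows from $\binom nrp^r\le(enp/r)^r$. For the lower bound, form $r$ disjoint groups of $\lfloor n/r\rfloor\ge n/(2r)$ trials. Each group independently contains a success with probability at least $1-e^{-z/2}\ge z/4$.

**Step 2: Comparing $Z_r$ with $G_r$.** We claim that
$$(\ell+1)^{-M}e^{-2Mw_{\max}r}\,G_r\le Z_r\le G_r. \tag{7}$$
The upper bound follows from (4), since $\min\{1,y\}^r\le y^u$ for $0\le u\le r$.

For the lower bound we use the classical exponential change of measure. Put $x=\ln(n/r)$, and let $u$ minimize $ux+\ell\ln\varphi_r(u)$ on $[0,r]$. Draw $\ell$ labels independently from the distribution $\nu(A)=\gamma_r(A)\pi(A)^u/\varphi_r(u)$, and let $W$ be the sum of their weights $w$. Then
$$Z_r=G_r\,\mathbb E_\nu\, e^{\psi(x-W)},\qquad\text{where}\quad\psi(z)=r\min\{0,z\}-uz .$$

The derivative of the minimized function at $u$ is $x-\mathbb E_\nu W$. It is zero if $0<u<r$, non-negative if $u=0$, and non-positive if $u=r$. In each case $\psi(x-\mathbb E_\nu W)=0$. As $\psi$ is $r$-Lipschitz,
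$$Z_r\ge G_r\,\mathbb E_\nu\, e^{-r|W-\mathbb E_\nu W|}.$$

Let $(m_A)$ be a most probable vector of label counts. Its probability is at least $(\ell+1)^{-M}$. Moving one count from $A'$ to $A$ cannot increase this probability, so $m_{A'}\nu(A)\le(m_A+1)\nu(A')$ for all $A,A'$. Summing over $A'$ gives $\ell\nu(A)-m_A\le1$.

The differences $\ell\nu(A)-m_A$ sum to zero, so their absolute values sum to at most $2M$. Hence $|W-\mathbb E_\nu W|\le2Mw_{\max}$ for this count vector, which proves (7).

**Step 3: Only logarithmic $r$ matter.** Let $r_0$ be the least positive integer with $\sigma\ell\theta^{r_0}\le1/2$, and let $r_1=\min\{n,r_0\}$. Then $r_0=O(\ln(\ell+1))$. By (3) and (4),
$$\gamma_{r_0}(C)\ge\tfrac12\qquad\text{and}\qquad\varphi_{r_0}(u)^\ell\ge\tfrac12\varphi(u)^\ell. \tag{8}$$
For $r_0<r\le n$, restricting the minimum in $G_r$ to $u\le r_0$ therefore gives $G_r\le2G_{r_0}$. So some $r\le r_1$ satisfies $G_r\ge G/2$.

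By (2), (8), and the monotonicity of $\gamma_r$,
$$\max_{r\le r_1}\gamma_r(C)\Pr(n_C\ge r)\le\Pr(C\text{ is closed})\le2\sum_{r=1}^{r_1}\gamma_r(C)\Pr(n_C\ge r).$$
We sum over $C$ and apply (6) and (7) to obtain
$$\tfrac12\,4^{-r_1}e^{-2Mw_{\max}r_1}(\ell+1)^{-M}\,G\le\mathbb EN_\ell\le2r_1e^{r_1}G .$$
Since $r_1=O(\ln(\ell+1))$, part (a) follows. ∎

### B. Proofs of the Corollaries

**Proof of Corollary 1.** Put $K=\binom\sigma k$. Here $\mu=k/\sigma$, $K\mu^\rho=1$, and $\varphi(u)\ge K\mu^u$. A union bound gives $q_r\le\min\{1,K\mu^r\}$. For $\ell\le\lceil\ell_0\rceil$ we have $r_0=O(\ln\ln n)$, so that $r_0^{r_0}$ and $(\ell+1)^c$ are both $n^{o(1)}$.

(a) For $r<r_k$, use $q_r\le1$. For $r=r_k+j$, use $q_r\le\mu^j$ and $\binom n{r_k+j}\le\binom n{r_k}\binom nj$. Summing over $j\ge0$ gives (1).

(b) Let $I=\inf_{u\ge0}n^u\varphi(u)^\ell$. By (8), $G\ge G_{r_0}\ge\frac12r_0^{-r_0}I$. Conversely, $G_r\le n^u\varphi(u)^\ell$ is immediate for $u\le r$. For $u>r$, the inequality $n\mu^\ell\ge1$ gives
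$$G_r\le n^rq_r^\ell\le K^\ell(n\mu^\ell)^r\le K^\ell(n\mu^\ell)^u\le n^u\varphi(u)^\ell .$$
So $G\le I$, and Theorem 1(a) applies.

(c) For $\ell\ge\ell_0$, we have $q_r^\ell\le q_r^{\ell_0}\le n^{\rho-r}$. Hence $B\le n^\rho\sum_{r\ge1}1/r!$. At $\ell=\lceil\ell_0\rceil$, we have $n\mu^\ell\ge\mu$ and $K^\ell\ge n^\rho$. So (8) gives $G_{r_0}\ge\frac12K^\ell(\mu/r_0)^{r_0}\ge n^{\rho-o(1)}$.

(d) Put $\delta=\varepsilon/(1+\varepsilon)$, so that $n\mu^\ell\le\mu^{\delta\ell}$. For $r\ge\rho/\delta$, we get $n^rq_r^\ell\le(K\mu^{\delta r})^\ell\le1$. These terms contribute at most $e$ to $B$, while the term $r=1$ equals $n$. For the finitely many smaller $r$, we have $\binom nr=\Theta(n^r)$. Theorem 1(b) now gives the first claim.

For the second claim, take $\varepsilon=1$. Each $r$ with $k<r<2\rho$ has $q_r<1$. For a large enough $a\ge2$ and all $\ell\ge a\ell_0$, these terms are also at most $1$. Then $B=\binom nk_*+O(1)$ and $(1-\mu^\ell)^{n-1}\to1$. ∎

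**Proof of Corollary 2.** Put $t=\ell/\ln n$ and $u_0=\log_{1/\mu}t$. Both tend to infinity. For $u\ge0$, we have $1+\mu^u\le\varphi(u)\le1+M\mu^u$.

If $r<u_0$, the choice $u=r$ gives $G_r\le n^{u_0}$. If $r\ge u_0$, the choice $u=u_0$ gives $G_r\le n^{u_0}e^{M\ell/t}=n^{u_0+M}$.

For the lower bound, fix $\delta\in(0,1)$ and note that $r_0=n^{o(1)}$. By (8),
$$G\ge\tfrac12\inf_{u\ge0}(n/r_0)^u(1+\mu^u)^\ell .$$
Both factors under the infimum are at least $1$. If $u\ge(1-\delta)u_0$, the first is at least $n^{(1-\delta-o(1))u_0}$. Otherwise $\mu^u\ge t^{\delta-1}$, and the second is at least $2^{\ell t^{\delta-1}}=n^{t^\delta\ln2}\ge n^{u_0}$ for large $n$.

Thus $G=n^{(1+o(1))u_0}$. Since $\ln(\ell+1)=o(u_0\ln n)$, Theorem 1(a) completes the proof. ∎

### C. Proof of Theorem 2

Sums over $C$ now range over the $k$-contexts of all lengths, including length $0$. Put
$$Q=(n/R)^s,\quad b=\lfloor s\rfloor+1,\quad m=\lceil R\rceil,\quad \omega=\lceil R^{1/3}\rceil,\quad m_\pm=m\pm\omega,\quad L=(1+\varepsilon)\frac{\ln n}H .$$
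Note that $\theta^R=1/\ln n$, and that $\nu(A)=\pi(A)^s$ is a probability distribution on $\mathcal L$ under which $w$ has mean $H$.

Let $Y$ be the number of contexts with $n_C\ge m$. Let $T'$ be the number of closed contexts of length at most $d$ with $n_C>k$. We compute $\mathbb EY$, show that $T'$ is close to $Y$, and then show that $Y$ is concentrated.

**Step 1: Counting contexts by probability.** Let $U(x)$ be the number of contexts with $W(C)\le x$. Then $U(x)=0$ for $x<0$, and $U(x)=1+\sum_AU(x-w(A))$ for $x\ge0$. So $g(x)=e^{-sx}U(x)$ is a locally bounded solution of the renewal equation
$$g(x)=z(x)+\sum_A\nu(A)\,g(x-w(A)),\qquad z(x)=e^{-sx},\quad x\ge0 .$$

The function $z$ is directly Riemann integrable. For such $z$, the key renewal theorem (Feller, 1971, Section XI.1) states that $g(x)\to H^{-1}\int_0^\infty z$ in the non-arithmetic case, and $g(jh)\to(h/H)\sum_{i\ge0}z(ih)$ in the arithmetic case. In the latter case, $U$ is constant on each interval $[jh,(j+1)h)$. Hence $U(x)\sim\tilde U(x)$ as $x\to\infty$, where
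$$\tilde U(x)=\frac{e^{sx}}{sH}\qquad\text{or}\qquad\tilde U(x)=\frac hH\sum_{0\le j\le x/h}e^{sjh},$$
respectively. In both cases $U(x)=\Theta(e^{sx})$ on $x\ge0$.

Since $b>s$, it follows for $y\ge1$ that
$$\sum_{C:\,yp(C)<1}(yp(C))^b\le\sum_{i\ge0}e^{-ib}\,U(\ln y+i+1)=O(y^s),\qquad \sum_C\min\{1,yp(C)\}^b=O(y^s). \tag{9}$$

**Step 2: The mean of $Y$.** Let $\xi$ be the $m$th smallest of $n$ independent uniform variables on $[0,1]$. Then $\Pr(\mathrm{Bin}(n,p)\ge m)=\Pr(\xi\le p)$, so $\mathbb EY=\mathbb E\,U(\ln(1/\xi))$. The variable $\xi$ has the $\mathrm{Beta}(m,n-m+1)$ distribution, whence
$$\mathbb E\,\xi^{-s}=\frac{\Gamma(m-s)\,\Gamma(n+1)}{\Gamma(m)\,\Gamma(n+1-s)}\sim Q .$$
Thus $\mathbb EY=\Theta(Q)$. For every $\delta>0$, we have $|U(x)-\tilde U(x)|\le\delta e^{sx}+O_\delta(1)$ on $x\ge0$. Therefore
$$\mathbb EY=\mathbb E\,\tilde U(\ln(1/\xi))+o(Q)=\Lambda+o(Q).$$
In particular, $\Lambda=\Theta(Q)$.

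**Step 3: Contexts with about $R$ words.** Uniformly in $C$ and in integers $j\in[R/2,2R]$,
$$\Pr(n_C\ge j)=O\big(\min\{1,np(C)/R\}^b\big),\qquad \Pr(n_C=j)=O\big(R^{-1/2}\min\{1,np(C)/R\}^b\big). \tag{10}$$
The first bound is Markov's inequality applied to $\binom{n_C}b$. For the second, Stirling's formula gives $\max_p\Pr(\mathrm{Bin}(n',p)=j')=O(1/\sqrt{j'})$ for $1\le j'\le n'/2$. We apply this directly when $np(C)\ge R$, and otherwise to the right side of
$$\Pr(\mathrm{Bin}(n,p)=j)=\frac{\binom nb}{\binom jb}\,p^b\,\Pr(\mathrm{Bin}(n-b,p)=j-b).$$
By (9) and (10), the expected number of contexts with $m_-<n_C<m_+$ is $O(Q\omega/\sqrt R)=o(Q)$.

**Step 4: Closed contexts with few words.** We claim that
$$\mathbb E\,\#\{C\text{ closed}:k<n_C\le m_-\}=O\big(n^s/(\ln n)^2\big). \tag{11}$$
By (5), each integer size $r$ with $k<r<s$ contributes at most $\sum_{\ell}\binom nrq_r^\ell=O(n^r)$, because $q_r<1$. It remains to treat $s\le n_C\le m_-$.

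Put $\eta=\theta^{m_-}$. Then $\eta\to0$ and $\eta\ln n\ge\theta^{1-\omega}$. A label $A$ attaining the maximum in (3) has $\gamma_{m_-}(A)\le1-\eta$. So $\varphi_{m_-}(s)\le1-2c_1\eta$, where $c_1=\pi(A)^s/2$.

On $[0,\infty)$ we have $|\varphi_{m_-}'|\le Mw_{\max}$. With $c_2=c_1/(Mw_{\max})$ and $u=s-c_2\eta$, this gives $\varphi_{m_-}(u)\le1-c_1\eta$. Also $\Pr(n_C\ge s)\le\min\{1,np(C)\}^{\lceil s\rceil}\le(np(C))^u$. By (2) and (4), the remaining contribution is at most
$$\sum_C\gamma_{m_-}(C)\,(np(C))^u=n^u\sum_{\ell\ge0}\varphi_{m_-}(u)^\ell\le\frac{n^se^{-c_2\eta\ln n}}{c_1\eta}=O\big(n^s\ln n\cdot e^{-c_2\theta^{1-\omega}}\big).$$
Here $\theta^{1-\omega}$ grows exponentially in $\omega$, whereas $\ln\ln n=\Theta(\omega^3)$. This proves (11).

**Step 5: Contexts with many words.** Fix a small $\delta\in(0,b-s)$. We have $\Pr(n_C\ge b)\le(np(C))^{s+\delta}$ and $\ln\varphi(s+\delta)=-H\delta+O(\delta^2)$. So the expected number of contexts longer than $L$ with $n_C\ge b$ is at most
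$$n^{s+\delta}\sum_{\ell>L}\varphi(s+\delta)^\ell=O\big(n^{s-\varepsilon\delta+O(\delta^2)}\big)=o(Q).$$

Now let $C$ have length at most $L$. By (2) and (3),
$$\Pr(C\text{ is not closed}\mid n_C\ge m_+)\le\sigma L\theta^{m_+}=O(\theta^\omega)=o(1). \tag{12}$$
Hence the expected number of non-closed contexts of length at most $L$ with $n_C\ge m_+$ is $o(\mathbb EY)=o(Q)$.

Since $d\ge L$, every context counted by exactly one of $T'$ and $Y$ belongs to a class bounded in Steps 3–5. Therefore $\mathbb E|T'-Y|=o(Q)$.

**Step 6: Concentration of $Y$.** Fix $\delta\in(0,1)$ and put $y=n/(\delta R)$. Call $C$ *heavy* if $yp(C)\ge1$. By (9) and (10), the other contexts contribute $O(\delta^by^s)=O(\delta^{b-s}Q)$ to $\mathbb EY$, with a constant independent of $\delta$. Let $Y_\delta$ be the number of heavy contexts with $n_C\ge m$.

Suppose that no word can match both $C$ and $D$. Given $n_C=i$, the variable $n_D$ is binomial with $n-i$ trials and a success probability that does not depend on $i$. So $\Pr(n_D\ge m\mid n_C=i)$ is non-increasing in $i$, and the indicators of $n_C\ge m$ and $n_D\ge m$ have non-positive covariance. Thus $\operatorname{Var}Y_\delta$ is at most the number of ordered pairs of heavy contexts that can be matched by a common word.

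To count these pairs, fix $j\ge1$. At most $O(M^jy^s)$ pairs contain a context shorter than $j$. In every other pair, the two labels intersect at each of the positions $1,\dots,j$. A context $P$ of length $j$ has $U(\ln y-W(P))=O(y^sp(P)^s)$ heavy extensions, counting $P$ itself if it is heavy. Summing over the pairs of initial parts gives
$$\operatorname{Var}Y_\delta=O\big(M^jy^s+\kappa^jy^{2s}\big),\qquad\kappa=\sum_{A\cap A'\ne\emptyset}\nu(A)\nu(A').$$

Distinct singletons are disjoint, so $\kappa<1$. Letting first $n$ and then $j$ tend to infinity shows that $\operatorname{Var}Y_\delta=o(Q^2)$. Letting $\delta\to0$ then gives $\mathbb E|Y-\mathbb EY|=o(Q)$. With Steps 2 and 5,
$$\mathbb E|T'-\Lambda|=o(Q). \tag{13}$$

**Step 7: Subsets of at most $k$ words.** Always $T-T'\le(d+1)\binom nk_*$. On the other hand, $q_k=1$, so the terms $r=k$ of (5) give
$$\mathbb E(T-T')\ge\binom nk\sum_{\ell=1}^d\big(1-\min\{1,n\mu^\ell\}\big)=\binom nk\big(d-O(\ln n)\big).$$
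The deterministic upper bound and this lower bound on the mean imply
$$\mathbb E\Big|T-T'-d\binom nk\Big|=O\big(dn^{k-1}+n^k\ln n\big).$$
Since $s>k$, the right side is $o\big(Q+d\binom nk\big)$. Together with (13), this proves part (a).

**Step 8: The widest level.** Draw $\ell$ labels independently from $\nu$. Their total weight $W$ is a sum of bounded i.i.d. variables of mean $H$, which are not constant because $k\ge2$. By the Berry–Esseen theorem (Feller, 1971, Section XVI.5), the distribution function of the standardized sum is uniformly within $O(\ell^{-1/2})$ of the standard normal one. This has two consequences:

- Every interval of length $1$ contains $W$ with probability $O(\ell^{-1/2})$.
- For a large enough constant $a$ and all large $\ell$, we have $\Pr(\ell H-a\le W\le\ell H)\ge\ell^{-1/2}$.

The number of contexts of length $\ell$ with weight in an interval $J$ equals $\mathbb E_\nu[e^{sW}\mathbf 1\{W\in J\}]$.

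*Upper bound.* By the first consequence, $O(e^{sx}/\sqrt\ell)$ contexts of length $\ell$ have $W(C)\le x$. Using this in place of $U(x)$ in (9), and then applying (10), shows that level $\ell$ has $O(Q/\sqrt\ell)$ contexts with $n_C>m_-$ in expectation. By (11), the smaller data subsets add $O(n^k+n^s/(\ln n)^2)$. So $\mathbb EN_\ell=O(Q/\sqrt{\ln n})$ for $\ell\ge\log_Mn$. At the remaining levels, $N_\ell\le M^\ell\le n$.

*Lower bound.* Take $\ell=\lfloor H^{-1}\ln(n/(4R))\rfloor\le L$. By the second consequence, at least $\ell^{-1/2}e^{s(\ell H-a)}=\Omega(Q/\sqrt{\ln n})$ contexts of length $\ell$ have $np(C)\ge4R$. By Chebyshev's inequality and (12), each of them is closed with probability $1-o(1)$, uniformly. Lemma 1 gives $\mathbb EN_\ell=\Omega(Q/\sqrt{\ln n})$, which proves part (b). ∎
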